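# Synchronization without damping in power grids with time-varying voltages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage function of the lossless flux-decay model with constant excitation is dissipated in two ways: by the damping coefficients and by the voltage dynamics. We show that the second mechanism suffices, on every connected network. For balanced constant injections and arbitrary nonnegative damping, including none, every solution with bounded angle differences converges to the set of synchronous equilibria. Up to a common rotation, an isolated equilibrium is asymptotically stable if and only if it is a local minimum of the storage function. The proof rests on a rigidity theorem, obtained by continuing solutions to complex time. At a nondegenerate minimum convergence is at least polynomial, but no exponent is valid for all networks. We also characterize when internal-model controllers, installed in any nonempty set of areas, locally stabilize a secure nondegenerate minimum.

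## 1. Introduction

Frequency controllers for power grids are commonly analyzed with an energy function and LaSalle's invariance principle. Trip, Bürger and De Persis [1] carried out this analysis for the flux-decay model, in which the voltages vary with time. For constant injections their storage function satisfies

$$\dot U=-\omega^TA\omega-\dot V^TT\dot V .$$

Here $\omega$ collects the frequency deviations, $V$ the voltages, $A$ the damping coefficients and $T$ the voltage time constants. In [1] every area is damped, so the first term forces $\omega=0$ on the limit set. The second term serves only to show that the voltages settle.

We ask whether the second term can synchronize the network by itself. Equivalently, can the rotors swing forever in a way that no voltage registers? Linearization does not decide this. At an operating point without power flows, the linearized voltages decouple from the angles, and for $A=0$ every swing mode is undamped.

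*Literature review.* The damping supplied by the field winding is classical in the small-signal theory of one machine [2], and [3] gives a multimachine small-signal analysis. Winding losses also underlie nonlinear convergence results for one machine on an infinite bus [4]. Multimachine Lyapunov functions with flux decay go back at least to [5], [6].

Later passivity analyses treat more detailed machines, but obtain convergence from a frequency-proportional term at every machine. This term is a damping coefficient in [7] and a droop gain in [8].

Partially damped networks have been studied for second-order models. Koerts et al. [9] give graph-theoretic conditions for linear networks, and Gholami and Sun [10] characterize hyperbolicity by an observability condition. These conditions restrict the network or its parameters, and they fail when no node is damped. We know of no earlier nonlinear convergence theorem for the undamped flux-decay model on arbitrary networks.

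Our question resembles Saari's conjecture in celestial mechanics, which asserts that a motion with constant moment of inertia is rigid (see [11]). No result on that conjecture is used here.

*Main contribution.* We consider connected lossless networks with constant excitation and flux decay in every area.

(i) Along a bounded motion with constant voltages, the active power injections are constant. This holds under any linear time-invariant frequency feedback (Theorem 1).

(ii) For balanced constant injections and any $A\ge0$, solutions with bounded angle differences approach the equilibria. An isolated equilibrium is asymptotically stable exactly when it is a local minimum of the storage function (Theorem 2). Neither genericity nor a condition on the topology is needed.

(iii) Near a nondegenerate minimum the error is $O(t^{-\kappa})$ for some $\kappa>0$ (Theorem 3). On a hypercube of $2^N$ undamped areas, any such bound that is uniform in the initial state has $\kappa\le2/N$ (Theorem 5).

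(iv) The controllers of [1] locally stabilize a secure nondegenerate minimum for any $A\ge0$, apart from one explicit resonance. They may be installed in any nonempty set of areas that contains the time-varying demands (Theorem 4).

The paper is organized as follows. Section 2 recalls the model and Section 3 proves the rigidity theorem. Sections 4 and 5 treat the open and the closed loop. Section 6 is a case study of slow convergence, and Section 7 concludes.

## 2. System model

The grid is a connected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with incidence matrix $D$. Line $\{j,l\}$ has susceptance $B_{jl}=B_{lj}>0$, and $B_{jl}=0$ for all other pairs, including $j=l$. The angles satisfy $\dot\delta=\omega$, and $\eta=D^T\delta$ is the vector of angle differences. The model of [1] is

$$
\begin{aligned}
\dot\eta&=D^T\omega,\\
M\dot\omega&=u-P^l-A\omega-P,\\
T\dot V&=-E(\eta)V+\overline E .
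\end{aligned}\tag{1}
$$

Here $u$ is the generation, $P^l$ the demand and $\overline E$ the constant excitation. The matrix $E(\eta)$ has constant diagonal entries $E_{jj}$ and off-diagonal entries $-B_{jl}\cos(\delta_j-\delta_l)$. We write

$$
P_j=\sum_l B_{jl}V_jV_l\sin(\delta_j-\delta_l),\qquad
Q_j=\sum_l B_{jl}V_jV_l\cos(\delta_j-\delta_l).
$$

Thus $P_j$ is the active power injection. Up to sign, $Q_j$ is the angle-dependent part of the reactive power injection.

**Assumption 1.** The matrices $M,T,A$ are diagonal, with $M,T>0$ and $A\ge0$. Moreover $E_{jj}>\sum_lB_{jl}$ for all $j$.

This assumption stands throughout, and differs from the setting of [1] in allowing $A_j=0$. It makes $E(\eta)$ uniformly positive definite, so $V$ is bounded in forward time. Along any solution on which $V$ is constant, the last equation of (1) gives

$$Q_j=E_{jj}V_j^2-\overline E_jV_j=\text{constant}.\tag{2}$$

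### 2.1. Equilibria and storage function

Let $p=u-P^l$ be constant.

**Assumption 2.** We have $\mathbf 1^Tp=0$. If $A=0$, the state space is restricted to $\mathbf 1^TM\omega=0$.

This amounts to a choice of rotating frame. If $A\neq0$, subtracting $\mathbf 1^Tp/\mathbf 1^TA\mathbf 1$ from all frequencies balances the injections. If $A=0$, balance is necessary for a steady state, and $\mathbf 1^TM\omega$ is then conserved.

Choose $f$ with $Df=p$. For $\eta\in\mathcal R(D^T)$ and $x=(\eta,\omega,V)$, put

$$
W(\eta,V)=\tfrac12V^TE(\eta)V-\overline E^TV-f^T\eta,\qquad
U(x)=\tfrac12\omega^TM\omega+W(\eta,V).
$$

Up to a constant, $U$ is the storage function of [1], and differentiation gives

$$\dot U=-\omega^TA\omega-\dot V^TT\dot V.\tag{3}$$

The equilibria are the points $(\overline\eta,0,\overline V)$ such that $(\overline\eta,\overline V)$ is a critical point of $W$ on $\mathcal R(D^T)\times\mathbb R^n$.

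We call an equilibrium a *nondegenerate minimum* if the Hessian of $W$ on this space is positive definite there. We call it *secure* if $\overline V>0$ and all $|\overline\eta_k|<\pi/2$. An equilibrium satisfying Assumption 2 of [1] has both properties, by the proof of Lemma 2 in that paper.

## 3. Motions with constant voltages

Fix $V\in\mathbb R^n$ and consider

$$
\dot\delta=\omega,\qquad M\dot\omega=-P+\Lambda_1(\omega,\chi),\qquad \dot\chi=\Lambda_2(\omega,\chi),\tag{4}
$$

where $\chi\in\mathbb R^d$ and $\Lambda_1,\Lambda_2$ are real affine maps. This form covers constant injections, damping, linear controllers and linear exosystems. Our aim is to show that $P$ is constant whenever $Q$ is.

This implication is false for arbitrary curves of angles. On a ring of four identical areas with $V=\mathbf 1$, take the successive angle differences $(\vartheta_1,\vartheta_2,-\vartheta_1,-\vartheta_2)$. Every $Q_j$ is then proportional to $\cos\vartheta_1+\cos\vartheta_2$, and $P$ varies along the level curves of this function. The dynamics must therefore be used.

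The idea is to let time be complex. If $Q_j$ is constant, then $P_j$ is bounded wherever $\delta_j$ has the largest imaginary part among all the angles. The area in this position changes from point to point, but the constraint still limits how fast the solution can grow.

### 3.1. A growth estimate

Let $\Sigma_\sigma=\{t\in\mathbb C:|\operatorname{Im}t|\le\sigma\}$ and $\alpha=1/(120n)$.

**Lemma 1.** *Let $f_1,\dots,f_n$ be holomorphic near $\Sigma_\sigma$ and real on $\mathbb R$. Put $y_j=\operatorname{Im}f_j$ and $h=\max_jy_j$, and suppose that $H=\sup_{\Sigma_\sigma}\max_j|y_j|$ is finite and positive. Assume that, for some $K>0$ and $0<\rho\le1$,*

$$
|f_j''|\le KH\rho^{-2}\ \text{ on }\Sigma_\sigma,\qquad
|f_j''|\le KH\rho^{-1}\ \text{ on }\Sigma_\sigma\cap\{y_j=h\}.
$$

*Let $0<\varepsilon<1/4$ and $0<c\le\min\{\sigma,\sqrt{\varepsilon/K}\}$, and set $r=\frac13\varepsilon c\rho^{1-\alpha}$. Then*

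$$\sup_{\Sigma_{\sigma-r}}\max_j|y_j|\ge(1-3\varepsilon)H.$$

*Proof.* Since $y_j(\bar t)=-y_j(t)$, the supremum of $h$ on $\Sigma_\sigma$ is $H$. By the maximum principle for bounded harmonic functions, $h\ge(1-\varepsilon)H$ at some boundary point. Replacing $f_j(t)$ by $f_j(-t)$ if necessary, we take this point to be $x_0+i\sigma$.

The function $g(x)=h(x+i\sigma)$ is a maximum of finitely many real-analytic functions. On each compact interval it is piecewise equal to one of them. On each piece $g''\ge-KH/\rho$, and at the junctions its slope can only jump upward. Hence

$$g(x)+\frac{KH}{2\rho}(x-x_0)^2$$

is convex, and so is at least $g(x_0)$ on one of the two half-lines starting at $x_0$. With $\ell=c\rho^{1/2}$, it follows that $g\ge(1-2\varepsilon)H$ on an interval $[a,a+\ell]$.

For some $j$, the closed set $\mathcal S=\{x\in[a,a+\ell]:y_j(x+i\sigma)=g(x)\}$ has measure at least $\ell/n$. We select a point of $\mathcal S$ by the rising sun argument. The function

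$$x\mapsto|\mathcal S\cap[a,x]|-\frac{x-a}{3n}$$

vanishes at $a$ and is positive on $[a+\ell,a+2\ell]$. Its minimum on $[a,a+2\ell]$ is therefore attained at some $x_*<a+\ell$, and

$$|\mathcal S\cap[x_*,x_*+s]|\ge\frac{s}{3n},\qquad 0<s\le\ell .$$

In particular $x_*\in\mathcal S$.

Fix $0<s\le\ell$ and put $\phi=\pi s/(2\sigma)\le\pi/2$. The Poisson kernel of the strip, seen from $x_*+i(\sigma-s)$ and evaluated at $x_*+\xi+i\sigma$ with $|\xi|\le s$, satisfies

$$
\frac1{4\sigma}\,\frac{\sin\phi}{\cosh(\pi\xi/2\sigma)-\cos\phi}\ \ge\ \frac1{4\sigma}\,\frac{2\phi/\pi}{2\phi^2}=\frac1{2\pi^2s}.
$$

The harmonic measure of $\mathcal S+i\sigma$ at that point is thus at least $1/(6\pi^2n)\ge2\alpha$. The two-constants theorem [12] gives

$$|f_j''(x_*+i(\sigma-s))|\le KH\rho^{-2+2\alpha}.$$

Let $\ell'=c\rho^{1-\alpha}\le\ell$ and $Y(s)=y_j(x_*+i(\sigma-s))$. On $[0,\ell']$ we have $|Y|\le H$ and $|Y''|\le H/\ell'^2$. By the mean value theorem $|Y'|\le2H/\ell'$ at some point, so $|Y'|\le3H/\ell'$ throughout. Since $Y(0)\ge(1-2\varepsilon)H$ and $r=\varepsilon\ell'/3$, we obtain $Y(r)\ge(1-3\varepsilon)H$. ∎

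### 3.2. The rigidity theorem

We use the following form of Borel's theorem [13, Theorem 1.51]. Let $a_0,\dots,a_N$ be entire functions of finite order. Let $g_0,\dots,g_N$ be entire functions whose pairwise differences are transcendental. If $\sum_sa_se^{g_s}\equiv0$, then every $a_s\equiv0$.

**Theorem 1.** *Consider a solution of (4), defined for all $t\in\mathbb R$, with $(\eta,\omega,\chi)$ bounded. If all $Q_j$ are constant along it, then so are all $P_j$.*

*Proof.* Constants $C$ may change from line to line, but do not depend on $\sigma$ or $k$.

*Step 1: continuation.* The vector field (4) is entire, and it is bounded on every set on which $(\operatorname{Im}\delta,\omega,\chi)$ is bounded. Starting from such a set, holomorphic solutions exist on discs of a uniform radius.

The solution therefore extends to a strip $|\operatorname{Im}t|<\sigma$ on which $(\omega,\chi)$ is bounded. Let $\sigma_*\in(0,\infty]$ be the supremum of such $\sigma$. If $\sigma_*<\infty$, then $(\omega,\chi)$ is unbounded on $|\operatorname{Im}t|<\sigma_*$, since otherwise the solution could be continued further.

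Put $y_j=\operatorname{Im}\delta_j$ and $h=\max_jy_j$. For $0\le\sigma<\sigma_*$ define

$$
H(\sigma)=\sup_{\Sigma_\sigma}\max_j|y_j|,\qquad
\Omega(\sigma)=\max\Big\{1,\ \sup_{\Sigma_\sigma}\max_j|\omega_j|\Big\}.
$$

Both functions are continuous and nondecreasing, and $H(0)=0$. By the three-lines theorem, $\log\Omega$ is convex. Writing $\Omega'$ for the right derivative, we see that $\Omega'/\Omega$ is nondecreasing.

Variation of constants along vertical segments gives, for some $c_0\ge0$,

$$
|\chi|\le Ce^{c_0\sigma}+C\int_0^\sigma e^{c_0(\sigma-s)}\Omega(s)\,ds\quad\text{on }\Sigma_\sigma.\tag{5}
$$

Cauchy's estimates in terms of the imaginary part give, for $\sigma+\rho<\sigma_*$,

$$
|\omega_j|\le\frac{2H(\sigma+\rho)}{\rho},\qquad
|\dot\omega_j|\le\frac{4H(\sigma+\rho)}{\rho^2}\quad\text{on }\Sigma_\sigma.\tag{6}
$$

Steps 2 and 3 show that $\Omega'/\Omega$ is bounded. Suppose instead that $\Omega'/\Omega\to\infty$ as $\sigma\uparrow\sigma_*$.

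*Step 2: use of the hypothesis.* Under this supposition,

$$\Omega(s)\le Ce^{-(c_0+1)(\sigma-s)}\Omega(\sigma),\qquad 0\le s\le\sigma.$$

Hence (5) gives $|\chi|\le C\Omega(\sigma)$ on $\Sigma_\sigma$. Moreover $\Omega\to\infty$: this follows from Step 1 if $\sigma_*<\infty$, and is immediate otherwise.

By analytic continuation, $Q_j$ is constant in the whole strip. In the identity

$$Q_j+iP_j=\sum_lB_{jl}V_jV_l\,e^{i(\delta_j-\delta_l)}$$

the exponentials have modulus $e^{y_l-y_j}\le e^{h-y_j}$. Therefore $|P_j|\le Ce^{h-y_j}$, and (4) yields

$$|\dot\omega_j|\le C\big(\Omega(\sigma)+e^{h-y_j}\big)\quad\text{on }\Sigma_\sigma.\tag{7}$$

In particular $\Omega'\le C(\Omega+e^{2H})$. Since $\Omega'/\Omega\to\infty$, we conclude that

$$\Omega(\sigma)\le e^{2H(\sigma)}\quad\text{for $\sigma$ near }\sigma_*.\tag{8}$$

Thus $H\to\infty$. We also have $\sigma/\log H(\sigma)\to0$. This is clear if $\sigma_*<\infty$. If $\sigma_*=\infty$, it follows from $\sigma/\log\Omega(\sigma)\to0$ and (6) with $\rho=1$.

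*Step 3: two incompatible growth rates.* Fix numbers $1<b<\beta<1/(1-\alpha)$. For $k\ge0$, let $\sigma_k>0$ be the first point at which $H=b^k$, and put $\tau_k=\sigma_{k+1}-\sigma_k$. Then $\sigma_k\uparrow\sigma_*$ and $\sigma_k/k\to0$, so $\liminf\tau_k=0$.

Integration along vertical segments gives $b^{k+1}-b^k\le\tau_k\Omega(\sigma_{k+1})$. By (8),

$$\tau_k\ge\exp(-2b^{k+1})\quad\text{for all large }k.\tag{9}$$

Now let $\rho_k=\min\{1,\tau_k\}$. On $\Sigma_{\sigma_k}$, the estimates (6) give

$$|\dot\omega_j|\le4b^{k+1}\rho_k^{-2},\qquad \Omega(\sigma_k)\le2b^{k+1}\rho_k^{-1}.$$

By (7), we then have $|\dot\omega_j|\le Cb^k\rho_k^{-1}$ wherever $y_j=h$. Lemma 1 therefore applies to $f_j=\delta_j$ on $\Sigma_{\sigma_k}$, with $\rho=\rho_k$ and with $K$ independent of $k$.

Choose $\varepsilon=(1-1/b)/4$ and $c=\min\{\sigma_0,\sqrt{\varepsilon/K}\}$. Since $1-3\varepsilon>1/b$, the lemma gives $H(\sigma_k-r)>b^{k-1}$. Consequently

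$$\tau_{k-1}>\tfrac13\varepsilon c\,\rho_k^{1-\alpha},\qquad k\ge1.$$

Because $\beta<1/(1-\alpha)$, there is $\tau^*\in(0,1/e)$ such that $\tau_{k-1}\le\tau^*$ implies $\tau_k\le\tau_{k-1}^\beta$. Some $\tau_{k_0}$ is at most $\tau^*$, so

$$\tau_k\le\exp(-\beta^{k-k_0}),\qquad k\ge k_0 .$$

This contradicts (9), since $b<\beta$.

*Step 4: conclusion.* We have shown that $\Omega(\sigma)\le Ce^{C\sigma}$. By (5) and Step 1, $\sigma_*=\infty$. The functions $\omega$ and $\chi$ are entire of exponential type, and hence so is $P_j$, by (4).

Expand the sines in $P_j$ into exponentials, and merge the terms whose exponents differ by a constant. This gives

$$P_j=a_0+\sum_{s=1}^Na_se^{g_s},$$

where the $a_s$ are constants and the entire functions $g_s$ and $g_s-g_{s'}$, $s\ne s'$, are nonconstant. These functions are bounded on $\mathbb R$ because $\eta$ is, so none of them is a polynomial. Borel's theorem, applied with $g_0=0$ and coefficient $a_0-P_j$, gives $P_j\equiv a_0$. ∎

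## 4. Convergence in the presence of constant power injections

Theorem 1 identifies the invariant set in LaSalle's principle.

**Proposition 1.** *Let Assumption 2 hold. A solution of (1) that is defined and bounded on $\mathbb R$, and along which $U$ is constant, is an equilibrium.*

*Proof.* By (3), $V$ is constant and $A\omega=0$. By (2) and Theorem 1, $P$ is constant. Hence $M\dot\omega=p-P$ is constant, and it vanishes because $\omega$ is bounded. Then $\dot\eta=D^T\omega$ is constant, and it vanishes because $\eta$ is bounded. ∎

**Theorem 2.** *Let Assumption 2 hold, with any $A\ge0$.*

*(i) Every solution of (1) whose angle differences $\eta$ are bounded for $t\ge0$ converges to the set of equilibria. In particular $\omega\to0$.*

*(ii) An isolated equilibrium is asymptotically stable if it is a local minimum of $W$, and is unstable otherwise.*

*Proof.* (i) Since $\eta$ and $V$ are bounded, so is $W$. As $U$ is nonincreasing, $\omega$ is bounded too. The limit set is compact and invariant, and $U$ is constant on it. By Proposition 1 it consists of equilibria.

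(ii) Let $\overline x$ be an isolated equilibrium. If it is a local minimum of $W$, then it is a strict one, because nearby points with the same value would also be critical. Thus $\overline x$ is stable by (3), and attractive by (i).

Otherwise there are initial states arbitrarily close to $\overline x$ with $U<U(\overline x)$. Fix a compact neighborhood of $\overline x$ containing no other equilibrium. If a solution from such a state stayed in this neighborhood, it would converge to $\overline x$ by (i). This contradicts (3), so $\overline x$ is unstable. ∎

In particular, every equilibrium satisfying the Hessian condition of [1] remains asymptotically stable when all damping is removed. With frozen voltages and $A=0$ the system is conservative, so this effect is due entirely to the voltage dynamics.

**Theorem 3.** *Let Assumption 2 hold and let $\overline x$ be a nondegenerate minimum. There are $C,\kappa>0$ such that all solutions starting in a neighborhood of $\overline x$ satisfy*

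$$|x(t)-\overline x|\le C(1+t)^{-\kappa},\qquad t\ge0.\tag{10}$$

*Proof.* Normalize $U(\overline x)=0$. Let $\Upsilon$ be the component of $\{U\le\epsilon\}$ containing $\overline x$. For small $\epsilon>0$, this set is compact and forward invariant and contains no other equilibrium. On it, $U$ is comparable to $|x-\overline x|^2$.

Let $\Phi_t$ be the flow. The function $\Delta(x)=U(x)-U(\Phi_1(x))$ is nonnegative and real-analytic. Suppose that $\Delta(x)=0$ with $x\in\Upsilon$. Then $U$ is constant along the solution on $[0,1]$, and by analyticity on its whole interval of existence. The solution thus stays in $\Upsilon$ in both time directions, and Proposition 1 gives $x=\overline x$.

Łojasiewicz's inequality [14] states that a real-analytic function locally dominates a power of the distance to its zero set. After decreasing $\epsilon$, we therefore have $\Delta\ge cU^\nu$ on $\Upsilon$, for some $c>0$ and $\nu>1$.

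The values $U_k=U(x(k))$ satisfy $U_{k+1}\le U_k-cU_k^\nu$. Hence $U_k\le C(1+k)^{-1/(\nu-1)}$, uniformly on $\Upsilon$. Monotonicity of $U$ now gives (10). ∎

## 5. Frequency regulation in the presence of undamped and uncontrolled areas

We now install the controllers of [1] in a nonempty set $\mathcal C\subseteq\mathcal V$ of areas. For $j\notin\mathcal C$, the net demand $P^l_j=P^0_j$ is constant and $u_j=0$. For $j\in\mathcal C$,

$$P^l_j=P^0_j+R_jw_j,\qquad\dot w_j=S_jw_j,$$

where $S_j$ is skew-symmetric and nonsingular and $(R_j,S_j)$ is observable. The time-varying part may be absent.

Area $j\in\mathcal C$ has generation cost $\frac12q_ju_j^2$, with $q_j>0$, and uses

$$
\begin{aligned}
\dot\theta_j&=\sum_{l\in\mathcal N_j^{c}}(\theta_l-\theta_j)-q_j^{-1}\omega_j,\\
\dot\zeta_j&=S_j\zeta_j-R_j^T\omega_j,\\
u_j&=q_j^{-1}\theta_j+R_j\zeta_j .
\end{aligned}\tag{11}
$$

The sets $\mathcal N^c_j$ are the neighborhoods in a connected undirected communication graph on $\mathcal C$, with Laplacian $L_c$. This is the controller of [1, Corollary 2], with its oscillatory states collected in $\zeta_j$. It contains no droop term.

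Put $\lambda=\mathbf 1^TP^0/\sum_{j\in\mathcal C}q_j^{-1}$. The target generation

$$\overline u_j=\lambda/q_j+R_jw_j,\qquad j\in\mathcal C,$$

shares the constant demand among the controlled areas at least cost, and compensates the oscillating demand locally. With $\overline u_j=0$ outside $\mathcal C$, the vector $p=\overline u-P^l$ is constant and balanced. We define $W$ and $U$ with this $p$, and no longer restrict $\mathbf 1^TM\omega$.

Call the closed loop *resonant* if all of the following hold:

- $A=0$, $\mathcal C=\mathcal V$, and all $q_j$ are equal.
- For some real $\nu\neq0$, the number $i\nu$ is not an eigenvalue of any $S_j$, and

$$
i\nu M_j+\frac1{i\nu q_j^2}+R_j(i\nu I-S_j)^{-1}R_j^T=0\quad\text{for all }j.\tag{12}
$$

**Theorem 4.** *Let $A\ge0$ and let $(\overline\eta,0,\overline V)$ be a secure nondegenerate minimum. The solution*

$$(\eta,\omega,V,\theta,\zeta)=(\overline\eta,0,\overline V,\lambda\mathbf 1,w(t))$$

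*of (1), (11) is locally asymptotically stable if and only if the closed loop is not resonant. In that case, $\omega\to0$ and $u-\overline u\to0$ along all nearby solutions.*

*Proof.* In the variables $\tilde\theta=\theta-\lambda\mathbf 1$ and $\tilde\zeta=\zeta-w$, the closed loop is autonomous. The function $Z=U+\frac12|\tilde\theta|^2+\frac12|\tilde\zeta|^2$ has a strict local minimum at the target, and

$$\dot Z=-\omega^TA\omega-\dot V^TT\dot V-\tilde\theta^TL_c\tilde\theta.$$

This proves stability. Choose a compact forward invariant neighborhood on which $V>0$, all $|\eta_k|<\pi/2$, and $W$ has no other critical point. Consider a solution that stays in it for all $t\in\mathbb R$ with $Z$ constant.

Along this solution $V$ is constant, $A\omega=0$ and $\tilde\theta=\theta_0(t)\mathbf 1$. Theorem 1, with $\chi=(\tilde\theta,\tilde\zeta)$, shows that $P$ is constant. Comparing two times, and marking the second by a prime, we get

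$$
0=(\delta-\delta')^T(P-P')=\sum_{k=\{j,l\}}B_{jl}V_jV_l(\eta_k-\eta_k')(\sin\eta_k-\sin\eta_k').
$$

The sine is strictly increasing on $(-\pi/2,\pi/2)$, so $\eta$ is constant. Hence $\omega=\omega_0(t)\mathbf 1$, and for every $j\in\mathcal C$,

$$
\begin{aligned}
\dot\theta_0&=-\omega_0/q_j,\\
\dot{\tilde\zeta}_j&=S_j\tilde\zeta_j-R_j^T\omega_0,\\
M_j\dot\omega_0&=p_j-P_j+\theta_0/q_j+R_j\tilde\zeta_j .
\end{aligned}\tag{13}
$$

For $j\notin\mathcal C$ we have $M_j\dot\omega_0=p_j-P_j$.

Being bounded solutions of a linear system with constant coefficients and constant forcing, these signals are finite sums of terms $e^{i\nu t}$ with real $\nu$. Since $\theta_0$ is bounded, $\omega_0$ has no constant term.

Suppose that $\omega_0$ contains a term $\hat\omega e^{i\nu t}$ with $\hat\omega\ne0$ and $\nu\neq0$. Then $A\omega=0$ forces $A=0$. The equation of an uncontrolled area cannot hold, so $\mathcal C=\mathcal V$. The first equation of (13) makes all $q_j$ equal.

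The corresponding coefficient of $\tilde\zeta_j$ satisfies $(i\nu I-S_j)\hat\zeta_j=-R_j^T\hat\omega$. If $S_jv=i\nu v$ with $v\neq0$, multiplication by $v^*$ gives $R_jv=0$, contrary to observability. So $i\nu$ is not an eigenvalue of $S_j$, and the last equation of (13) gives (12). The closed loop is therefore resonant.

In the nonresonant case we conclude that $\omega_0\equiv0$. Then $\theta_0$ and $R_j\tilde\zeta_j$ are constant. Observability gives $S_j\tilde\zeta_j=0$, and hence $\tilde\zeta_j=0$. Summing the swing equations over all areas gives $\theta_0=0$. Thus $(\eta,V)$ is a critical point of $W$, and equals $(\overline\eta,\overline V)$. LaSalle's principle yields attractivity.

In the resonant case, (12) provides sinusoidal solutions of (13) with $P=p$ and arbitrarily small amplitude. Together with $(\eta,V)=(\overline\eta,\overline V)$, they solve the closed loop and do not converge to the target. ∎

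**Remark 1.** If at least one area is uncontrolled, resonance is impossible. For example, under constant demand a single pure integrator, placed in any one area, locally restores the nominal frequency of a completely undamped network. With frozen voltages the same closed loop conserves its energy.

## 6. Case study: slow convergence on hypercubes

We show that the exponent in Theorem 3 must depend on the network. Index $n=2^N$ areas, $N\ge2$, by $j\in\{-1,1\}^N$, and join two areas when they differ in one coordinate. Take unit susceptances and

$$M=2I,\quad T=I,\quad A=0,\quad E_{jj}=N+1,\quad\overline E=\mathbf 1,\quad p=0.$$

Then $\overline x=(0,0,\mathbf 1)$ is a secure nondegenerate minimum.

The construction uses evenly staggered oscillations, similar to the splay states of Josephson arrays [15]. Their effects on the voltage cancel to high order.

**Theorem 5.** *For this network, if (10) holds with the same $C$ and $\kappa$ for all solutions starting in a neighborhood of $\overline x$, then $\kappa\le2/N$.*

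*Proof.* Constants may depend on $N$. The states with $\delta_j=\frac12\sum_{s=1}^Nj_s\vartheta_s$ and $V=v\mathbf 1$ form an invariant subspace, on which (1) reads

$$
\ddot\vartheta_s=-v^2\sin\vartheta_s,\qquad
\dot v=1-v-v\sum_{s=1}^N(1-\cos\vartheta_s).\tag{14}
$$

We work in the coordinates $(\vartheta,\dot\vartheta,v)$, and denote the flow of (14) by $\Phi_t$.

*An approximate periodic solution.* For small $a>0$, let $\varphi(t)=2\arcsin(a\operatorname{sn}(t,a))$, where $\operatorname{sn}$ is the Jacobi elliptic function of modulus $a$. Then $\ddot\varphi=-\sin\varphi$. Its half-period $\ell$ satisfies $\varphi(t+\ell)=-\varphi(t)$, and $\ell\to\pi$ as $a\to0$.

The function $1-\cos\varphi=2a^2\operatorname{sn}^2(t,a)$ has period $\ell$ and mean $m_a=O(a^2)$. By its classical Fourier series [16, Eq. 22.11.13], its $k$th harmonic has amplitude at most $(Ca^2)^k$. Summing $N$ equally spaced translates removes every harmonic that is not a multiple of $N$, so

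$$\sum_{s=1}^N\big(1-\cos\varphi(t+s\ell/N)\big)=Nm_a+O(a^{2N}).$$

Put $v_a=(1+Nm_a)^{-1}$. The curve

$$\vartheta_s(t)=\varphi(v_at+s\ell/N),\qquad v(t)=v_a$$

satisfies the first equations of (14) exactly, and the last one up to $O(a^{2N})$. Its initial state $z$ is at a distance comparable to $a$ from $\overline x$.

Let $\Pi$ send $(\vartheta_1,\dots,\vartheta_N)$ to $(\vartheta_2,\dots,\vartheta_N,-\vartheta_1)$, act likewise on the velocities, and fix $v$. This isometry fixes $\overline x$ and commutes with the flow. After the time $t_a=\ell/(Nv_a)$, the curve is at $\Pi z$. Thus the map $F=\Pi^{-1}\circ\Phi_{t_a}$ satisfies

$$
F(z+\xi)=z+G\xi+r(\xi),\qquad |r(\xi)|\le C(a^{2N}+|\xi|^2)\quad\text{for }|\xi|\le1,\tag{15}
$$

where $G=F'(z)$.

*The linearized map.* As $a\to0$, we have $t_a\to\pi/N$, and $G$ converges. One eigenvalue of the limit is $e^{-\pi/N}$. The others are the products of $e^{\pm i\pi/N}$ with the $N$th roots of $-1$, so each $N$th root of unity occurs exactly twice.

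Use the spectral projections onto these separated clusters, followed by Schur triangularization. They show that, for small $a$, the matrix $G$ is similar to a direct sum of triangular blocks of size at most two. The change of basis and its inverse are bounded uniformly in $a$.

A scalar recurrence $\xi_{k+1}=\mu\xi_k+r_k$, $0\le k<J$, has a solution of sup norm at most $J\max|r_k|$. Solve it forward from $\xi_0=0$ if $|\mu|\le1$, and backward from $\xi_J=0$ otherwise. Applying this twice in each block and taking real parts, we find that

$$\xi_{k+1}=G\xi_k+r_k,\qquad0\le k<J,$$

has a real linear solution operator $\mathcal G$ of norm at most $CJ^2$, in the sup norm on sequences.

*A true solution.* Let $J=\lfloor ca^{-N/2}\rfloor$, with $c>0$ small. By (15), the continuous map

$$(\xi_k)_{k\le J}\mapsto\mathcal G\big((r(\xi_k))_{k<J}\big)$$

sends the ball $\max_k|\xi_k|\le a^N$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding points $z+\xi_k$ form an orbit of $F$.

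Since $F^k=\Pi^{-k}\circ\Phi_{kt_a}$ and $a^N=o(a)$, the solution starting at $z+\xi_0$ is at a distance comparable to $a$ from $\overline x$, both at time $0$ and at time $Jt_a$. The latter time is comparable to $a^{-N/2}$. Hence (10) implies $a\le Ca^{N\kappa/2}$ for all small $a$, which forces $\kappa\le2/N$. ∎

## 7. Conclusions and future work

In the lossless flux-decay model with constant excitation, the voltage dynamics rule out every persistent bounded swing of the rotor angles under balanced constant injections. Damping coefficients therefore have no influence on which isolated equilibria are asymptotically stable. They remain important for performance, since without them convergence can be slower than any prescribed power of time.

The results do not exclude pole slipping from distant initial states, and they do not cover automatic voltage regulators or line losses. Two questions remain open. One is the best exponent in (10) as a function of the number of areas. The other is which areas must have time-varying voltages for Theorem 2 to hold, when the remaining voltages are fixed.
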